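\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\kz}{k_{ZF}}
\newcommand{\ka}{k_{AS}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\supp}{supp}

\title{Discrete-Time O'Shea-Zames-Falb Multipliers Are Generically Exact Only When They Attain the Single-Frequency Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the Lurye system formed by a stable, rational, single-input single-output discrete-time plant and a slope-restricted nonlinearity. The Carrasco conjecture asserts that the largest slope certified by O'Shea-Zames-Falb multipliers is the true stability margin. A counterexample was found recently. On the other hand, the assertion is true whenever the certified slope attains a known closed-form bound, obtained by testing one frequency at a time. We prove that this is generically the only way for it to be true: among all plants that do not attain the bound, the counterexamples are open and dense. We also prove a measure-theoretic version. Take a plant that does not attain the bound and for which no multiplier $1-z^j$ is optimal; the second condition excludes only a null set in each order. Then, in every sufficiently high order, almost every nearby plant is a counterexample.
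\end{abstract}

\section{Introduction}

The multipliers of O'Shea and Younis~\cite{OY}, Zames and Falb~\cite{ZF}, and Willems and Brockett~\cite{WB} give a sufficient condition for the stability of a Lurye system whose nonlinearity has slopes in $[0,k]$. They are now called O'Shea-Zames-Falb (OZF) multipliers. The largest slope $\kz$ that they certify is a lower bound on the true margin $\ka$, and it can be approached by convex searches~\cite{search}. Carrasco conjectured that $\kz=\ka$~\cite{phase}.

Much of the evidence for the conjecture came from an upper bound. Zhang, Carrasco and Heath~\cite{dual} derived from duality a phase condition at a single frequency that rules out every multiplier. Seiler and Carrasco~\cite{SC} showed that the same condition produces a periodic solution. Together with the Nyquist criterion, this gives a closed-form number $\bar k$ with
\[
\kz\le\ka\le\bar k .
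\]
On standard benchmarks the outer two numbers nearly agree. For $z/(z-0.9)^2$, the bounds reported in~\cite{SC} are $1.3028317$ and $1.3028373$.

Su, Seiler, Carrasco and Khong~\cite{Su} examined how a general proof might proceed. They wrote multipliers as conic combinations of the identity minus a permutation, and proved necessity for the relations defined by banded periodic permutations. Kharitenko and Scherer~\cite{KS} proved that the test is exact if nonlinearities of arbitrary dimension are allowed. Kharitenko~\cite{K} then disproved the scalar conjecture with a computer-assisted certificate for a second-order plant. A related gap between general cycles and roots-of-unity cycles of the heavy-ball method appears in~\cite{HB}. These results do not say for which plants the test is exact, or whether the counterexample is typical.

This paper answers both questions in the generic sense, for stable rational single-input single-output plants. Firstly, consider a plant with $\kz<\bar k$ that has no optimal multiplier of the form $1-z^j$. We show that almost every nearby plant of sufficiently high order satisfies $\kz<\ka$. Secondly, we show that the restriction on the multiplier removes only a null set in each order. It follows that, outside a nowhere dense set of plants,
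\[
\kz=\ka\quad\Longleftrightarrow\quad\kz=\bar k .
\]
Thus, for a generic plant, a multiplier search reaches the true margin only if the closed-form bound already gives it.

The starting point is the conic form of the multipliers emphasised in~\cite{Su}. If the test is exact, some trajectory attains equality in the inequality of every permutation used by an optimal multiplier. We convert these equalities into algebraic conditions on the plant. We then compare them with the first-order sensitivity of $\kz$.

Section~\ref{s:not} fixes the notation and Section~\ref{s:prob} states the problem. Section~\ref{s:main} proves the main results. Section~\ref{s:ex} shows that both alternatives occur and that exceptional plants exist.

\section{Notation and Preliminaries}\label{s:not}

Let $\T$ be the unit circle, parameterized by $z=e^{\mathrm i\omega}$, and let $\U_d$ be the group of $d$-th roots of unity. The supremum norm on $\T$ is $\|\cdot\|_\infty$. The norm and inner product of $\ell_2(\Z)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For periodic sequences, orthogonality refers to one period. The symbol $z$ also denotes the shift $(zv)_t=v_{t+1}$.

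Let $\mathcal C_n$ be the set of pairs $(b,a)$ of real polynomials in $z^{-1}$, of degree at most $n$, such that $a$ has constant term $1$ and no zeros in $|z|\ge1$. It is an open subset of $\R^{2n+1}$. A \emph{plant} is a function $G=b/a$ of this form, and we write $G\in\mathcal C_n$. The terms ``null'' and ``almost every'' refer to Lebesgue measure on $\mathcal C_n$. Hausdorff measure of dimension $m$ is denoted $\mathcal H^m$.

A \emph{chain} is a subset of $\R^2$ that contains the origin and whose points satisfy $(x-x')(y-y')\ge0$. It lies in the union of the closed first and third quadrants, which are the only quadrants mentioned below. The points $(v_t,w_t)$ lie in a chain exactly when $v$ and $w$ are similarly ordered and unbiased in the sense of~\cite{WB}.

\section{Problem Formulation}\label{s:prob}

Let $\mathcal S_k$ be the set of functions $\phi:\R\to\R$ with $\phi(0)=0$ and all difference quotients in $[0,k]$. The Lurye system, with signals that vanish for $t<0$, is
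\begin{equation}\label{e:loop}
y=-Gw+e,\qquad w_t=\phi(y_t).
\end{equation}
It is well-posed for all $\phi\in\mathcal S_k$ if and only if $G(\infty)+1/k>0$.

\begin{definition}
The margin $\ka(G)$ is the supremum of the $k>0$ for which \eqref{e:loop} is uniformly robustly stable over $\mathcal S_k$. This means that it is well-posed and that one constant $\gamma$ satisfies $\|w\|\le\gamma\|e\|$ for all $\phi\in\mathcal S_k$ and all square-summable $e$.
\end{definition}

\begin{definition}
The class $\mathcal M$ of OZF multipliers consists of the functions $M=1-\sum_{j\ne0}h_jz^j$ with $h_j\ge0$ and $\sum h_j\le1$. The \emph{taps} of $M$ form the set $J(M)=\{j:h_j>0\}$. The margin $\kz(G)$ is the supremum of the $k>0$ for which some $M\in\mathcal M$ satisfies $\RE\{M(G+1/k)\}>0$ on $\T$.
\end{definition}

\begin{definition}
The \emph{single-frequency bound} $\bar k(G)\in(0,\infty]$ is the reciprocal of the supremum of the following numbers: zero, the real values of $-G$ on $\T$, and
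\[
-\RE G(\zeta)-\cot(\pi/T)\,|\IM G(\zeta)|
\]
for all $T\ge2$ and all roots of unity $\zeta$ of exact order $T$.
\end{definition}

The OZF theorem gives $\kz\le\ka$~\cite{WB,Su}. If $k>\bar k$, then either a linear gain in $[0,k]$ is destabilizing, or some $\phi\in\mathcal S_k$ gives a nonzero periodic solution of the unforced loop~\cite[Proposition 1]{SC}. Hence $\ka\le\bar k$.

\begin{conjecture}[Carrasco]\label{conj}
$\kz(G)=\ka(G)$.
\end{conjecture}

Our problem is to determine the plants for which this holds. It certainly holds outside the set
\[
\mathcal P=\{G:\kz(G)<\bar k(G)\}.
\]
Note that $k<\bar k$ if and only if $H=G+1/k$ satisfies
\begin{equation}\label{e:phase}
H(\T)\cap(-\infty,0]=\emptyset,\qquad |\arg H(\zeta)|<\pi-\pi/T\ \text{ for $\zeta$ of order }T\ge2 .
\end{equation}
This condition is open in $\|\cdot\|_\infty$, because its first part leaves only finitely many $T$ to check.

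For $G=b/a\in\mathcal P\cap\mathcal C_n$ we always write
\[
\kappa=1/\kz,\qquad H=G+\kappa=P/Q,\qquad Q=z^na,\qquad P=z^n(b+\kappa a).
\]
By \eqref{e:phase} and the argument principle, $\log H$ is analytic on $|z|\ge1$ and at infinity, and $H(1),H(\infty)>0$. So $P$ and $Q$ have degree $n$, positive leading coefficients, and all roots in $|z|<1$.

\begin{definition}
Let $G\in\mathcal P$. A multiplier $M\in\mathcal M$ is \emph{optimal} if $\RE\{MH\}\ge0$ on $\T$. Its \emph{contact set} $Z(M)$ is the zero set of $\RE\{MH\}$ in $\T$. A \emph{certificate} is a conjugation-invariant probability measure $\mu$ on $\T$ with $\int\RE\{MH\}\,d\mu\le0$ for all $M\in\mathcal M$.
\end{definition}

\section{Main Results}\label{s:main}

The argument has five parts. Firstly, we describe the optimal multipliers and the sensitivity of $\kz$. Secondly, we show that exactness produces a trajectory with many equalities. Thirdly, we replace this trajectory, which need not be periodic, by a periodic linear pattern. Fourthly, we show that a pattern shared by many plants involves few frequencies. Finally, we prove the theorem.

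\subsection{Optimal Multipliers and Certificates}

Certificates are the dual variables used in~\cite{dual,KS}. The first lemma collects the properties that we need.

\begin{lemma}\label{l:dual}
Every $G\in\mathcal P$ has an optimal multiplier and a certificate. Let $M$ and $\mu$ be any such pair, and put $R(j)=-\int z^jH\,d\mu$ and $d=\gcd J(M)$.
\begin{enumerate}
\item[(i)] We have $\sum h_j=1$ and $\supp\mu\subset Z(M)$. Also $R(j)\le R(0)$ for all $j$, with equality for $j\in J(M)$.
\item[(ii)] $Z(M)\ne\T$, and $\RE H(s\eta)>0$ for all $s>1$ and $\eta\in\U_d$.
\item[(iii)] There is no $\zeta$ with $\supp\mu\subset\U_d\cup\{\zeta,\bar\zeta\}$.
\end{enumerate}
In particular $M=\sum h_j(1-z^j)$ vanishes on $\U_d$, $\RE M>0$ on $\T\setminus\U_d$, and $\int\RE M\,d\mu>0$.
\end{lemma}

\begin{proof}
Take multipliers for $H+c$ as $c\downarrow0$. A subsequence converges coefficientwise, hence weak-$*$ in $L_\infty(\T)$, and its limit is optimal. No $M$ has $\RE\{MH\}>0$ on all of $\T$, since $k$ could then be increased. Separating the convex set of functions $\RE\{MH\}$ from the positive continuous functions, and symmetrizing, gives a certificate.

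(i) The multipliers $1$ and $1-z^j$ give $R(0)\ge0$ and $R(j)\le R(0)$. Therefore
\[
0\le\int\RE\{MH\}\,d\mu=-\Big(1-\sum h_j\Big)R(0)-\sum h_j\big(R(0)-R(j)\big)\le0 .
\]
It remains to exclude $\sum h_j<1$. In that case $R(0)=0$, so $R\le0$, and $1\notin Z(M)$. Let $\tau=\max(0,1-|\omega|/\delta)$ with $\delta$ small and $\delta/\pi$ irrational. All Fourier coefficients of $\tau$ are positive, and $\int\tau H\,d\mu=0$. This forces $R=0$ and hence $H\mu=0$, which is impossible.

(ii) Off $\U_d$ we have $|\arg M|<\pi/2$ and $|\arg H|<\pi$. So optimality gives $|\vartheta|\le\pi/2$ for $\vartheta=\arg H+\arg M$. Since $\arg M(\eta e^{\mathrm i\omega})$ is odd in $\omega$, the Poisson integral of $\vartheta$ at $s\eta$ is $\arg H(s\eta)$. As $\vartheta$ is itself odd, this integral lies strictly between $-\pi/2$ and $\pi/2$.

If $Z(M)=\T$, then $\vartheta$ is a constant $\pm\pi/2$ for $0<\omega<2\pi/d$. Add its values at $\omega$ and $2\pi/d-\omega$, and let $\omega\to0$. This gives $\arg H(e^{2\pi\mathrm i/d})=\pm\pi$, contrary to \eqref{e:phase}.

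(iii) Suppose otherwise, and write $R=R'+R''$, where $R''$ is the contribution of $\U_d$. Then $R''$ is $d$-periodic. Since $\RE H\ge0$ on $\U_d$, the value $R''(0)$ is at most the mean of $R''$. If $R'=0$, then $R$ is constant by (i). Thus $\mu$ is the point mass at $1$ and $R(0)=-H(1)<0$, a contradiction.

Otherwise $\zeta\notin\U_d$ and $R'(i)=\RE\{\zeta^ip\}$, where $p$ is a positive multiple of $-H(\zeta)$. Some tap $j$ has $\zeta^j\ne1$. By (i), the largest real part in $\{\zeta^ip:i\in d\Z\}$ is attained at both $p$ and $\zeta^jp$. This set is therefore a regular polygon with a vertical rightmost side. Every rotation of it has a vertex with real part at least $\RE p$. Hence the maximum $m_r$ of $R'$ on $r+d\Z$ is at least $R'(0)$. Averaging $m_r+R''(r)\le R'(0)+R''(0)$ over $r$ shows that every $m_r$ equals $R'(0)$. So $|\arg p|\le\pi/T$, where $T$ is the order of $\zeta$. This contradicts \eqref{e:phase}.
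\end{proof}

When $P$ and $Q$ are coprime, we identify the tangent vectors of $\mathcal C_n$ at $G$, or at $H$, with the resulting variations of the transfer function. These are the functions $\Delta=D/Q^2$ with $D$ a real polynomial of degree at most $2n$. A variation $(\dot P,\dot Q)$ corresponds to $D=\dot PQ-P\dot Q$.

\begin{lemma}\label{l:sens}
In the norm $\|\cdot\|_\infty$, the sets $\mathcal P$ and $\{\kz<\ka\}$ are open, and $\kappa$ is locally Lipschitz on $\mathcal P$. If $G_m\to G\in\mathcal P$, then optimal multipliers of $G_m$ have a subsequence whose coefficients converge in $\ell_1$ to those of an optimal multiplier of $G$.

Suppose that $P,Q$ are coprime and that $\kappa$, restricted to $\mathcal C_n$, is differentiable at $G$. Then for each optimal $M$ there is a certificate $\mu$ with
\begin{equation}\label{e:grad}
\ker d\kappa=\Big\{\Delta:\int\RE\{M\Delta\}\,d\mu=0\Big\}.
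\end{equation}
\end{lemma}

\begin{proof}
Let $c>0$ be small. A strict multiplier for $H+c$ also works for nearby functions. Suppose that $H-c$ were a limit of functions having strict multipliers. A weak-$*$ limit $M$ of these would satisfy $\RE\{MH\}\ge c\RE M$. It would be optimal, and integration against a certificate would contradict Lemma~\ref{l:dual}. Thus $\kappa$ is continuous at $G$, and $\mathcal P$ is open by \eqref{e:phase}. The small gain theorem shows that $\ka$ is lower semicontinuous, so $\{\kz<\ka\}$ is open.

Coefficientwise limits of optimal multipliers are optimal. They are $\ell_1$ limits because $\sum h_j=1$ throughout. Weak limits of certificates are certificates. For two plants in $\mathcal P$, marked by primes, the definitions give
\begin{equation}\label{e:compare}
\int\RE\{M'(H''-H')\}\,d\mu''\le0 .
\end{equation}
By the compactness just shown, $\int\RE M'\,d\mu''\ge c_0>0$ for plants near $G$. So \eqref{e:compare} gives $\kappa''-\kappa'\le2\|G''-G'\|_\infty/c_0$.

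Finally, let $\Delta\in\ker d\kappa$. Apply \eqref{e:compare} with $H'=H$ and $H''=H+s\Delta+o(s)$, and let $s\downarrow0$. This yields a certificate with $\int\RE\{M\Delta\}\,d\mu\le0$. The certificates form a compact convex set. By separation, one of them makes this functional vanish on all of $\ker d\kappa$. The functional is positive at $\Delta=1$, and \eqref{e:grad} follows.
\end{proof}

\subsection{Equality in the Multiplier Inequalities}

From now on, a \emph{solution} is a pair of sequences with $Q(z)v+P(z)w=0$.

\begin{lemma}\label{l:tied}
Let $G\in\mathcal P$ satisfy $\kz=\ka$, and let $M$ be optimal. There is a nonzero bounded solution on $\Z$ such that all points
\[
(v_{t+j},w_t),\qquad t\in\Z,\quad j\in J(M)\cup\{0\},
\]
lie in one chain.
\end{lemma}

\begin{proof}
Suppose that some $c>0$ satisfies $\|v+Hw\|\ge2c\|w\|$ for all similarly ordered unbiased pairs in $\ell_2$. We may assume $c<\min\{\kappa,H(\infty)\}$. Put $1/k=\kappa-c$. Then \eqref{e:loop} is well-posed over $\mathcal S_k$. For its $\ell_2$ trajectories, the choice $v=y-w/k$ gives $e=v+Hw-cw$, and so $\|w\|\le\|e\|/c$.

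We now use the homotopy argument of~\cite{MR}. If the loop with $\lambda\phi$ is stable, where $0\le\lambda\le1$, it obeys this bound. The small gain theorem then gives stability on an interval of fixed length about $\lambda$. Starting from $\lambda=0$, we obtain $\ka\ge k>\kz$, a contradiction.

Hence there are similarly ordered unbiased pairs with $\|w\|=1$ and $\|v+Hw\|$ arbitrarily small. For such a pair, choose a convex $\Phi:\R\to[0,\infty)$ with $\Phi(0)=0$ and $w_t\in\partial\Phi(v_t)$ for all $t$. Let $\Phi^*$ be its conjugate, and put $\Lambda(x,y)=\Phi(x)+\Phi^*(y)-xy\ge0$. This function vanishes at the origin and at each $(v_t,w_t)$. Moreover,
\begin{equation}\label{e:fenchel}
(x-x')(y-y')\ge-\Lambda(x,y)-\Lambda(x',y').
\end{equation}
Both $\Phi(v_t)$ and $\Phi^*(w_t)$ lie in $[0,v_tw_t]$, so they are summable. Therefore
\[
\sum_jh_j\sum_t\Lambda(v_{t+j},w_t)=\langle Mv,w\rangle\le\langle M(v+Hw),w\rangle\le2\|v+Hw\| .
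\]
So $\sum_t\delta_t$ can be made arbitrarily small, where
\[
\delta_t=(Qv+Pw)_t^2+\sum_jh_j\Lambda(v_{t+j},w_t).
\]

Fix $L$ and put $r_t=|(v_t,w_t)|$. Call $t$ a peak if $r_t>0$ and $r_s\le2r_t$ for $|s-t|\le L$. From any other time with $r_t>0$, we can move at most $L$ steps and more than double $r_t$. Repetition ends at a peak. Consequently
\[
1\le\sum_tr_t^2\le\Big(\sum_{i\ge0}4^{-i}(2iL+1)\Big)\sum_{t\text{ peak}}r_t^2 .
\]
If $\sum\delta_t$ is small enough, some peak $t$ therefore has $\sum_{|s-t|\le L}\delta_s\le r_t^2/L$. Shift this peak to time zero and divide the pair by $r_t$. As $L\to\infty$, a subsequence converges pointwise to a nonzero solution bounded by $2$. The chain property follows from \eqref{e:fenchel}.
\end{proof}

\subsection{Reduction to Periodic Patterns}

The next lemma keeps the linear equalities satisfied by this trajectory and discards the inequalities. Its purpose is to leave only countably many patterns.

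\begin{lemma}\label{l:pattern}
Under the assumptions of Lemma~\ref{l:tied}, let $d=\gcd J(M)$. Let $I\subset J(M)\cup\{0\}$ be finite, with $0\in I$ and $\gcd I=d$. Then one of the following holds.
\begin{enumerate}
\item[(A)] $\RE H(\eta)=0$ for some $\eta\in\U_d$.
\item[(B)] For some $T$ there are spaces $V,W$, spanned by $T$-periodic sequences of zeros and ones, with $(1-z^i)V\perp W$ for $i\in I$. Moreover, $V\times W$ contains a solution whose component $w$ is not $d$-periodic.
\item[(C)] For some $T$ there are $T$-periodic sets $X,X'\subset\Z$ with $X\cup X'\ne\Z$ and $X\cap(X'+i)=\emptyset$ for $i\in I$. Moreover, there is a nonzero complex solution, with $v$ supported in $X$ and $w$ in $X'$, such that $\rho^{-t}(v_t,w_t)$ is $T$-periodic for some $\rho\in\C\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that (A) fails, so that $\RE H(s\eta)>0$ for all $s\ge1$ and $\eta\in\U_d$. Take the solution of Lemma~\ref{l:tied} and a closed chain $\Gamma$ containing its points. Call $(v_{t+i},w_t)$, $i\in I$, an \emph{edge}. The edges with $t$ in a given residue class modulo $d$ form a \emph{class}. Since $\gcd I=d$, any two edges of a class are joined by a finite path of its edges in which consecutive edges share a coordinate.

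\emph{Step 1: an averaging inequality.}
For $s\ge1$, fold a sequence $u$ into the $d$-periodic sequence $u^\circ_r=\sum_{t\equiv r}s^{-t}u_t$, whenever the sums converge absolutely. Folding turns $z$ into $sz$. So if $f=Qv'+Pw'$, then $v'^\circ+H(sz)w'^\circ=Q(sz)^{-1}f^\circ$. Taking the inner product with $w'^\circ$ shows that
\begin{equation}\label{e:fold}
v'^\circ_rw'^\circ_r\ge0\text{ for all }r\quad\Longrightarrow\quad|v'^\circ|+|w'^\circ|\le c\,|f^\circ| .
\end{equation}
The constant $c$ is uniform for $s$ in compact subsets of $[1,\infty)$. The same inner product shows that a $d$-periodic solution with $v_tw_t\ge0$ for all $t$ is zero.

\emph{Step 2: the chain near the origin.}
Suppose that each class lies in a single quadrant. Apply \eqref{e:fold}, with $s=1$, to the truncation of $(v,w)$ to $[-L,L]$. It bounds $\sum_{|t|\le L}(|v_t|+|w_t|)$ by a constant times the largest sample within distance $n$ of $\pm L$. The solution is therefore summable, and letting $L\to\infty$ shows that it is zero.

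So some class has nonzero edges in both quadrants. On a path from the negative edge to the positive one, consider the first nonzero edge in the first quadrant. It shares a coordinate with a point of the third quadrant, so it lies on a positive half-axis. Likewise, $\Gamma$ has a nonzero point on a negative half-axis. Near the origin, $\Gamma$ is then contained in the union $\Gamma_0$ of these two half-axes.

\emph{Step 3: a recurrent trajectory.}
For a solution with edges in a given chain, call $v_t$ \emph{pinned} if the chain has two points with abscissa $v_t$. Define pinned $w_t$ in the same way with ordinates. Other entries are \emph{free}. A chain has only countably many pinned values. The \emph{label} of $t$ records which of $v_t,w_t$ are pinned, together with the pinned values.

Let $\xi_t=(v_s,w_s)_{t\le s<t+n}$ be the state. Since $v_tw_t\ge0$ and the leading coefficients of $P,Q$ are positive, $|\xi_{t+1}|\le c_1|\xi_t|$ for a constant $c_1$. After a shift, $\xi_0\ne0$, and hence $\xi_t\ne0$ for $t\le0$. For such $t$, let $p_t=(\sigma,u)$, where $\sigma=|\xi_t|$ and $u$ is the restriction of $z^t(v,w)/\sigma$ to $[0,\infty)$. These points have compact closure in the product topology. At a point of the closure with $\sigma>0$, the edges of $\sigma u$ lie in $\Gamma$. If $\sigma=0$, the edges of $u$ lie in $\Gamma_0$. We use the corresponding labels in each case.

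The map
\[
\mathcal F(\sigma,u)=\big(\sigma|\xi_1(u)|,\ zu/|\xi_1(u)|\big)
\]
sends $p_t$ to $p_{t+1}$, and it is continuous where $\xi_1(u)\ne0$. Let $\nu$ be a weak limit point of the uniform measures on $p_{-L},\dots,p_{-1}$ as $L\to\infty$. The function $\log|\xi_1(u)|$ is upper semicontinuous and bounded above. Its averages equal $L^{-1}\log(|\xi_0|/|\xi_{-L}|)$, so its integral against $\nu$ is nonnegative. In particular, $\xi_1(u)\ne0$ almost surely, and $\nu$ is invariant under $\mathcal F$.

Apply Birkhoff's theorem to this function, and Poincar\'e's recurrence theorem to $\mathcal F^d$. We obtain a one-sided solution with edges in $\Gamma$ or in $\Gamma_0$. It does not decay exponentially, and each initial block of its labels recurs at arbitrarily large multiples of $d$. Rename this solution $(v,w)$ and its chain $\Gamma$. Shift time so that it is defined on $[-m,\infty)$, where $I\subset[-m,m]$.

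If both entries of an edge are free, no other point of $\Gamma$ shares a coordinate with it, so its class is a single point. Declare the entries of such classes pinned as well. The labels remain recurrent, and every edge now has a pinned entry. A free entry is paired with the same pinned value in all its edges.

\emph{Step 4: at some time both entries are pinned.}
Suppose not. If $w_t$ is free, then $v_{t+i}$ is pinned, so $w_{t+i}$ is free. Thus, for each nonzero $i\in I$, the set of times with $w_t$ free is eventually $|i|$-periodic. By recurrence it is $|i|$-periodic, and hence $d$-periodic. On each class, one of $v,w$ is therefore free throughout and the other is constant.

The state then obeys an affine recursion of period $d$. So $(v,w)$ is eventually an exponential polynomial. Its growth rate $s_0$ is at least $1$, and
\begin{equation}\label{e:diverge}
\sum_ts_0^{-t}(|v_t|+|w_t|)=\infty .
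\end{equation}
Extend $(v,w)$ by zero to earlier times, so that $f=Qv+Pw$ has finite support. The hypothesis of \eqref{e:fold} holds for $s>s_0$, because one coordinate is constant on each class. Letting $s\downarrow s_0$ shows that a class lying in one quadrant contributes a finite amount to \eqref{e:diverge}.

Every other class lies on an axis and has points on both sides of the origin. By the chain property, this is the same axis for all of them. Hence one of $v,w$ is summable with weight $s_0^{-t}$. So is the other, because $1/P$ and $1/Q$ are stable. This contradicts \eqref{e:diverge}.

\emph{Step 5: closing the trajectory.}
Let $\mathcal A$ be the affine space of solutions on $[0,\infty)$ that agree with $(v,w)$ at its pinned entries. Let $\mathcal A_0$ be the space of those that vanish at these entries. At least one entry is pinned at each time, so a member of either space is determined by its initial state. We identify it with that state.

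By finite dimensionality and Step 4, we can choose $L\ge m+n$ with three properties:
\begin{itemize}
\item the constraints on $[0,L]$ already decide whether a state belongs to $\mathcal A$;
\item every member of $\mathcal A_0$ that is eventually zero vanishes from time $L-n$ on;
\item both entries are pinned at some time in $[0,L]$.
\end{itemize}
Choose $T\ge L+n+d$ such that the labels on $[-m,L]$ recur on $[T-m,T+L]$. The map $\xi_0\mapsto\xi_T$ is then an affine map of $\mathcal A$ into itself. Let $\mathcal L$ be its linear part on $\mathcal A_0$.

Suppose that $\mathcal L$ has a nonzero eigenvalue $\rho^T$. Restrict a corresponding complex solution to $[0,T)$, and extend it to $\Z$ by multiplying by $\rho^T$ in each period. Let $X$ and $X'$ be the periodic extensions of the sets of free times of $v$ and $w$ in $[0,T)$. The periodically extended labels agree with the original ones on $[-m,T+m]$, so every edge still has a pinned entry. This is (C).

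Otherwise $\mathcal L$ is nilpotent. By the choice of $L$ and $T$, if $\mathcal L\xi$ is eventually zero then so is $\xi$. Hence all of $\mathcal A_0$ vanishes from time $L-n$ on. The affine map has a fixed point. This gives a $T$-periodic solution $(v^*,w^*)$ that has the pinned values on $[0,T)$ and equals $(v,w)$ on $[L,T)$. If $w^*$ were $d$-periodic, then $v^*=-Hw^*$ would be too, and both would vanish by Step 1. Then $(v,w)$ would be eventually zero, which is false.

It remains to construct $V$ and $W$. Let $(\tilde v,\tilde w)$ be the $T$-periodic extension of $(v,w)$ from $[0,T)$. Its edges lie in $\Gamma$. Indeed, an edge crossing the end of a period has a pinned entry, which is unchanged by the shift by $T$, so it equals an original edge. Let $V$ consist of the $T$-periodic sequences that are constant on $\{t:\tilde v_t=\alpha\}$ for each pinned value $\alpha$. Define $W$ from $\tilde w$ in the same way. Then $(v^*,w^*)\in V\times W$.

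The space $V$ is spanned by functions of $\tilde v$ and by periodic impulses at free times, and similarly for $W$. For an impulse in either space, the required orthogonality holds because all partners of a free entry have the same pinned value. Finally, over one period the lists $(\tilde v_{t+i},\tilde w_t)$ and $(\tilde v_t,\tilde w_t)$ lie in a chain and have the same abscissae and ordinates, counted with multiplicity. Sorting shows that they are rearrangements of each other. So $(1-z^i)\chi(\tilde v)\perp\psi(\tilde w)$ for all functions $\chi,\psi$. This is (B).
\end{proof}

\subsection{Plants that Admit a Given Pattern}

The period in Lemma~\ref{l:pattern} may be much larger than the order of the plant. The next lemma gives a bound on the number of frequencies that does not depend on the period.

Let $\mathbb P^n$ be the projective space of complex polynomials of degree at most $n$. For a finite set $Y\subset\T$ and subspaces $V,W\subset\C^Y$, define the algebraic set
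\[
\mathcal D(V,W)=\{(P,Q)\in\mathbb P^n\times\mathbb P^n:\ Qv+Pw=0\text{ on }Y\text{ for some }0\ne(v,w)\in V\times W\}.
\]

\begin{lemma}\label{l:few}
Let $\mathcal N$ be an $(r+1)$-dimensional complex space of Laurent polynomials with exponents in $[-B,B]$, and let $n\ge2B+r$. Suppose that $\sum_YNv\bar w=0$ for all $N\in\mathcal N$, $v\in V$ and $w\in W$.

Let $C$ be an irreducible component of $\mathcal D(V,W)$ of codimension at most $r$. Then there is $Y_0\subset Y$ with $|Y_0|\le2B$ such that $C$ is a component of $\mathcal D(V_0,W_0)$. Here $V_0$ and $W_0$ consist of the members of $V$ and $W$ supported in $Y_0$.
\end{lemma}

\begin{proof}
Let the projection of $C$ to the second factor have codimension $s\le r$. By the projective dimension theorem, it contains a polynomial $Q_0=z^Bq$ with $\deg q\le s$. The fibre of $C$ over $Q_0$ has codimension at most $r-s$ in $\mathbb P^n$.

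The $N\in\mathcal N$ that vanish at the roots of $q$ in $Y$ form a space of dimension at least $r-s+1$. Let $\bar N$ be the Laurent polynomial conjugate to $N$ on $\T$. The corresponding polynomials $Q_0\bar N$ have degree at most $n$ and form a projective space of dimension at least $r-s$. This space meets the fibre. Hence $(Q_0\bar N_0,Q_0)\in C$ for one such $N_0\ne0$.

Let $Y_0$ be the zero set of $N_0$ in $Y$. For $(P,Q)$ near this pair of polynomials, we have $Q\ne0$ and $\RE\{N_0P/Q\}>0$ on $Y\setminus Y_0$. If $Qv+Pw=0$ with $(v,w)\in V\times W$, then
\[
0=\sum_YN_0v\bar w=-\sum_{Y\setminus Y_0}N_0\frac PQ\,|w|^2 .
\]
So $w$ and $v$ are supported in $Y_0$. Thus a nonempty open part of $C$ lies in $\mathcal D(V_0,W_0)$. By irreducibility, $C\subset\mathcal D(V_0,W_0)\subset\mathcal D(V,W)$.
\end{proof}

\subsection{Generic Conservatism}

Put $\Pi=P(z)Q(1/z)$, which equals $H|a|^2$ on $\T$. With $Q$ monic, the map $(P,Q)\mapsto\Pi$ is a local diffeomorphism into the real Laurent polynomials with exponents in $[-n,n]$. Indeed, the dimensions agree, and $\dot\Pi=0$ gives
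\[
\dot P(z)/P(z)=-\dot Q(1/z)/Q(1/z).
\]
The left side is analytic on $|z|\ge1$ and at infinity. The right side is analytic on $|z|\le1$ and vanishes at $0$. So both are zero.

For a plant $G_0=b_0/a_0$ and $\epsilon>0$, define
\[
\mathcal O_n=\{(b,a)\in\mathcal C_n:\ \|b-b_0\|_\infty<\epsilon,\ \|a-a_0\|_\infty<\epsilon\}.
\]
One more lemma is needed. It provides variations that locate the support of a certificate, and it is proved in the Appendix.

\begin{lemma}\label{l:test}
Let $G_0\in\mathcal P$ have no optimal multiplier of the form $1-z^j$. There are $\epsilon>0$ and integers $B\ge1$, $n_0\ge4B$ with the following properties for all $n\ge n_0$. The set $\mathcal O_n$ lies in $\mathcal P$, and for every $G\in\mathcal O_n$ and every optimal $M$, with $d=\gcd J(M)$:
\begin{enumerate}
\item[(i)] $M$ has two distinct taps in $[-B,B]$.
\item[(ii)] Let $Y\subset\C\setminus\{0\}$ be closed under conjugation, with $|Y|\le4B$. There is a real polynomial $D$ of degree at most $2n$, vanishing on $Y$, such that $\RE\{MD/Q^2\}$ is nonnegative on $Z(M)$ and positive on $Z(M)\setminus(Y\cup\U_d)$.
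\end{enumerate}
\end{lemma}

\begin{theorem}\label{t:main}\leavevmode
\begin{enumerate}
\item[(i)] For every $n\ge1$, the plants in $\mathcal C_n$ that satisfy $\kz<\bar k$ and have an optimal multiplier of the form $1-z^j$ form a null set.
\item[(ii)] Let $G_0=b_0/a_0$ satisfy $\kz<\bar k$ and have no optimal multiplier of that form. Then there are $\epsilon>0$ and $n_0$ such that, for every $n\ge n_0$, the inequality $\kz<\ka$ holds on an open subset of $\mathcal O_n$ of full measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta(G)\in\R^{2n+1}$ be the coefficient vector of $(P,Q)$, with $Q$ monic. Since $G=H-\kappa$, the set $\theta^{-1}(E)$ lies in a smooth image of $E\times\R$. This gives the following fact.

\medskip\noindent
(F1) \emph{If $\mathcal H^{2n}(E)=0$, then $\theta^{-1}(E)$ is null. This applies to the real points of a complex algebraic set of codimension at least two.}
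\medskip

(i) Fix $j$, and consider the closed convex set of all $\Pi$ with $\RE\{(1-z^j)\Pi\}\ge0$ on $\T$. If $1-z^j$ is optimal, Lemma~\ref{l:dual}(iii) gives two contact points outside $\U_{|j|}$ with different real parts. They define two supporting functionals at $\Pi$. These are linearly independent, as their values on $1$ and $\cos\omega$ show.

In a closed convex subset of $\R^{2n+1}$, the points with two independent supporting functionals form a set of $\sigma$-finite $\mathcal H^{2n-1}$ measure~\cite{AK}. Apply the local diffeomorphism above and (F1), and take the union over $j$.

(ii) Take $\epsilon,B,n_0$ from Lemma~\ref{l:test}, and fix $n\ge n_0$. Openness follows from Lemma~\ref{l:sens}. We discard countably many null sets and show that no remaining $G\in\mathcal O_n$ has $\kz=\ka$.

First discard the plants where $P,Q$ have a common root. By Rademacher's theorem, we may also discard those where $\kappa$ is not differentiable. Since $d\kappa(1)=-1$, the range of $d\theta$ is the hyperplane $\ker d\kappa$. A Lipschitz function has zero derivative almost everywhere on its zero set. Applied to $\Theta\circ\theta$, this gives a second fact.

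\medskip\noindent
(F2) \emph{Let $\Theta$ be holomorphic. For almost every $G$ such that $\Theta=0$ and $d\Theta\ne0$ at $\theta(G)$, the real kernel of $d\Theta$ is $\ker d\kappa$.}
\medskip

Choose an optimal $M$ and a certificate $\mu$ satisfying \eqref{e:grad}. Lemma~\ref{l:test}(ii) gives a third fact.

\medskip\noindent
(F3) \emph{Let $Y$ be as in Lemma~\ref{l:test}(ii). If $\ker d\kappa$ contains every $D/Q^2$ with $D=0$ on $Y$, then $\supp\mu\subset Y\cup\U_d$.}
\medskip

Now suppose that $\kz=\ka$. Let $j,l\in[-B,B]$ be distinct taps of $M$, and apply Lemma~\ref{l:pattern} with $j,l\in I$. The null sets discarded below depend only on the discrete data of the pattern, for which there are countably many choices. We complexify spaces of $T$-periodic sequences and regard them, by the Fourier transform, as spaces of functions on $\U_T$.

\emph{Cases (A) and (B): a polynomial relation.}
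We claim that, outside a null set,
\begin{equation}\label{e:rel}
F\big((c_\zeta H(\zeta))_{\zeta\in Y}\big)=0 .
\end{equation}
Here $Y$ is a set of at most $2B$ roots of unity, and the constants $c_\zeta$ are nonzero. The polynomial $F$ has degree at most one in each variable, and it has no zero at which all variables have positive real part. The data $Y,c,F$ come from a fixed countable family.

In case (A), take $F=x_\eta+x_{\bar\eta}$ and $c_\zeta=1$. In case (B), it suffices to find a Laurent polynomial $N$ without zeros on $Y$, a space $W_0\subset\C^Y$, and $0\ne w\in W_0$ with $NHw\perp W_0$. We then take $c_\zeta=N(\zeta)$ and
\[
F(x)=\det\big(A^*\operatorname{diag}(x)A\big),
\]
where the columns of $A$ are a basis of $W_0$. This is the standard determinantal polynomial with the half-plane property~\cite{COSW}.

Put $d'=\gcd(j,l)\le B$, and let $(v,w)$ be the solution in (B). Suppose first that $w$ is supported in $\U_{d'}$. Choose $i\in I$ such that $w$ is not $|i|$-periodic, with $i\ne0$. Take $N=1-z^i$ and $Y=\U_{d'}\setminus\U_{|i|}$. Let $W_0$ consist of the restrictions to $Y$ of the members of $W$ supported in $\U_{d'}$.

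Otherwise, restrict $V$ and $W$ to $\U_T\setminus\U_{d'}$. Orthogonality with respect to $\mathcal N=\operatorname{span}\{1-z^j,1-z^l\}$ is preserved, and $(P,Q)\in\mathcal D(V,W)$. By (F1), we may assume that this point lies on a component of codimension at most one. Lemma~\ref{l:few} supplies $Y=Y_0$, the space $W_0$, and a nonzero pair in $V_0\times W_0$ with $v=-Hw$. Take for $N$ an integer combination of $1-z^j$ and $1-z^l$ without zeros on $Y_0$. This proves \eqref{e:rel}.

\emph{Cases (A) and (B): the contradiction.}
Replace $F$ by an irreducible factor that satisfies \eqref{e:rel}; it keeps the stated properties. Add unused variables so that $Y$ is closed under conjugation and $|Y|\le4B$. Evaluation of $H$ on $Y$ is a submersion of the complex coefficient space. By (F1) we may therefore assume that $dF\ne0$ at our point. Apply (F2) to the left side of \eqref{e:rel}. Then (F3) gives $\supp\mu\subset Y\cup\U_d$.

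Choose a variable $x_\zeta$ on which $F$ depends. Take a tangent vector $\Delta$ that equals $H$ on $\{\zeta,\bar\zeta\}$ and vanishes on the rest of $Y$. Then $\RE\{M\Delta\}=0$ on $\supp\mu$, so $\Delta\in\ker d\kappa$. By (F2), the polynomial
\[
F_1=\sum_{\zeta'\in\{\zeta,\bar\zeta\}}x_{\zeta'}\,\partial F/\partial x_{\zeta'}
\]
also vanishes at our point. By (F1), we may assume that $F$ divides $F_1$. Then $F$ is homogeneous in the pair $x_\zeta,x_{\bar\zeta}$.

No variable divides $F$, because $F$ is irreducible and vanishes at a point with nonzero coordinates. It follows that $\zeta\ne\bar\zeta$ and
\[
F=\alpha x_\zeta+\beta x_{\bar\zeta},
\]
where $\alpha,\beta$ are nonzero polynomials in the other variables. The ratio of two numbers with positive real part can take any value outside $(-\infty,0]$. So $\beta/\alpha$ is real whenever the other variables have positive real part and $\alpha\ne0$. By the open mapping theorem it is constant. Irreducibility now shows that $F$ depends only on $x_\zeta$ and $x_{\bar\zeta}$. Thus (F3) applies with $Y=\{\zeta,\bar\zeta\}$, and this contradicts Lemma~\ref{l:dual}(iii).

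\emph{Case (C).}
Let $V$ and $W$ be the spaces of $T$-periodic sequences supported in $X$ and $X'$. They satisfy the hypothesis of Lemma~\ref{l:few} with $\mathcal N=\operatorname{span}\{1,z^j,z^l\}$ and $r=2$. Call $(P(\rho z),Q(\rho z))$ the $\rho$-dilate of $(P,Q)$. Some dilate of our pair lies on a component $C$ of $\mathcal D(V,W)$. Let $\tilde C$ be the Zariski closure of the union of all dilates of $C$. It is irreducible and invariant under dilation, and $\dim\tilde C\le\dim C+1$.

The set $\tilde C$ is not the whole space. Every pair in it has a nonzero solution on $[0,nT+n]$ with supports in $X$ and $X'$, because this is an algebraic condition. The condition fails when $P=Q$ has $n$ distinct positive roots. In that case $v+w$ is a combination of $n$ positive exponentials with at least $n$ zeros, so $v+w=0$. Since $X\cap X'=\emptyset$, this gives $v=w=0$.

By (F1), we may assume that $\tilde C$ is a hypersurface $\{\Theta=0\}$ with $d\Theta\ne0$ at $\theta(G)$. Then $C$ has codimension at most two. By Lemma~\ref{l:few}, it is a component of some $\mathcal D(V_0,W_0)$ with $|Y_0|\le2B$.

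Membership in $\mathcal D(V_0,W_0)$ is unaffected by adding polynomials that vanish on $Y_0$, or by rescaling any one of the pairs $(P(\zeta),Q(\zeta))$, $\zeta\in Y_0$. These operations form a connected group, so they preserve $C$. Let $\rho$ be any number for which the $\rho$-dilate of our pair lies in $C$. Since $P,Q$ are coprime, every variation with $\dot PQ-P\dot Q=0$ on $\rho Y_0$ is then tangent to $\tilde C$. Facts (F2) and (F3) give
\[
\supp\mu\subset\rho Y_0\cup\overline{\rho Y_0}\cup\U_d .
\]
Lemma~\ref{l:dual}(iii) forces $|\rho|=1$.

Thus $\theta(G)$ belongs to the semialgebraic set $E$ of real coefficient vectors that have a dilate in $C$, but only for $|\rho|=1$. The dilates of $E$ by distinct positive numbers, normalized to keep $Q$ monic, are disjoint diffeomorphic copies of $E$. They all lie in the real part of $\tilde C$, which has $\sigma$-finite $\mathcal H^{2n}$ measure. Hence $\mathcal H^{2n}(E)=0$, and (F1) completes the proof.
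\end{proof}

The theorem has a consequence that needs no assumption on the multiplier. Given a plant $b/a$ and any positive numbers $\epsilon_0,\epsilon_1,\dots$, consider all plants $\tilde b/\tilde a$, of any order, for which the coefficients of $z^{-i}$ in $\tilde b-b$ and $\tilde a-a$ have modulus less than $\epsilon_i$ for every $i$. We call this set a \emph{box}. The tolerances may decay arbitrarily fast, so every $\|\cdot\|_\infty$ neighbourhood of the plant contains a box about it.

\begin{corollary}\label{c:main}
Conjecture~\ref{conj} holds throughout a box if and only if $\kz=\bar k$ throughout that box. In the norm $\|\cdot\|_\infty$, the counterexamples form an open dense subset of $\{\kz<\bar k\}$. Consequently, outside a nowhere dense set of plants, $\kz=\ka$ if and only if $\kz=\bar k$.
\end{corollary}

\begin{proof}
If $\kz=\bar k$, then $\kz=\ka$. Conversely, suppose that a box contains a plant of $\mathcal P$. Since $\mathcal P$ is open, Theorem~\ref{t:main}(i) gives a plant $G_0\in\mathcal P$ in the box with no optimal multiplier $1-z^j$. For large $n$, the box meets $\mathcal O_n$ in a nonempty open set. By Theorem~\ref{t:main}(ii), this set contains a counterexample. This also proves density, and openness was shown in Lemma~\ref{l:sens}.
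\end{proof}

\section{The Two Alternatives and the Exceptional Plants}\label{s:ex}

The set $\mathcal P$ is nonempty. In our sign convention, the plant of~\cite{K} is
\[
-\frac{1.1z+0.6}{z^2+1.8z+0.9},
\]
for which $\kz\approx1.84$ and $\ka\ge2$.

The other alternative also fills a box, even below the Nyquist gain. Let $\Pi=z^2+z-z^{-1}$ and $\zeta=e^{2\pi\mathrm i/3}$. Then
\begin{equation}\label{e:example}
\RE\{(1-z)\Pi\}=1-\cos3\omega,\qquad\Pi(1)=1,\qquad\Pi(\zeta)=\zeta .
\end{equation}
So $\Pi$ avoids $(-\infty,0]$ on $\T$, and it factors as $K|a|^2$ for a plant $K$ with denominator $a$. Put $G=K-1$.

Let $\tilde G$ be close to $G$ in $C^2(\T)$. Choose $c$ near $1$ so that $\tilde G(\zeta)+c$ has argument $2\pi/3$. Put
\[
M=1-z+\delta(1-z^{\pm3}),\qquad f=\RE\{M(\tilde G+c)\}.
\]
Then $f$ vanishes on $\U_3$. Since $\IM\tilde G(\zeta)\ne0$, the sign and a small $\delta\ge0$ can be chosen to make $df/d\omega$ vanish at $\zeta$. As $f$ is even, the derivative then vanishes on all of $\U_3$. Moreover, $f$ is $C^2$-close to $(1-\cos3\omega)/|a|^2$, so $f\ge0$. For any $c'>c$, adding a small positive constant to $M$ and normalizing gives a strict multiplier for $\tilde G+c'$. Hence $\kz(\tilde G)=\bar k(\tilde G)=1/c$.

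\begin{remark}
The exceptional set in Corollary~\ref{c:main} is not empty. With $G$ as above, the loop for $G(z^3)$ splits into three copies of the loop for $G$, and multipliers transfer by the substitution $z\mapsto z^3$. So $\kz=\ka=1$ for this plant.

On the other hand, $K(z^3)$ satisfies \eqref{e:phase}. Let $\xi$ be a root of unity of order $T\ge2$. If $\xi^3\notin\U_3$, then \eqref{e:example} shows that $p=-K(\xi^3)$ has smaller real part than $\xi^3p$, so $|\arg p|>\pi/T$. If $\xi^3=\zeta^{\pm1}$, then $T=9$ and $|\arg K(\xi^3)|=2\pi/3$. If $\xi^3=1$, the argument is zero. Therefore $\bar k>1$.
\end{remark}

\section{Conclusion}

For stable rational single-input single-output plants in discrete time, we have characterized, up to a nowhere dense set, the plants for which the OZF test is exact. They are those whose OZF margin equals the single-frequency bound. Near almost every other plant, almost every plant of sufficiently high order is stable for slopes beyond the reach of all OZF multipliers.

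Some questions remain open. The order $n_0$ in Theorem~\ref{t:main} depends on the base plant, and we have not shown that the exceptional plants form a null set in every fixed order. The proof gives no estimate of $\ka-\kz$. Odd nonlinearities and continuous-time plants are not covered.

\begin{thebibliography}{99}
\bibitem{AK} R. D. Anderson and V. L. Klee. Convex functions and upper semi-continuous collections. \emph{Duke Math. J.}, 19:349--357, 1952.
\bibitem{search} J. Carrasco, W. P. Heath, J. Zhang, N. S. Ahmad, and S. Wang. Convex searches for discrete-time Zames-Falb multipliers. \emph{IEEE Trans. Automat. Control}, 65(11), 2020.
\bibitem{COSW} Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. Appl. Math.}, 32:88--187, 2004.
\bibitem{HB} K. Fotopoulos, M. Helcig, K. Deck, and J. Alsbach. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.
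\bibitem{K} A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599, 2026.
\bibitem{KS} A. Kharitenko and C. W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. \emph{IEEE Trans. Automat. Control}, 69(7):4851--4858, 2024.
\bibitem{MR} A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42(6):819--830, 1997.
\bibitem{OY} R. O'Shea and M. Younis. A frequency-time domain stability criterion for sampled-data systems. \emph{IEEE Trans. Automat. Control}, 12(6):719--724, 1967.
\bibitem{SC} P. Seiler and J. Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. \emph{IEEE Control Syst. Lett.}, 5(4):1291--1296, 2021.
\bibitem{Su} L. Su, P. Seiler, J. Carrasco, and S. Z. Khong. On the necessity and sufficiency of discrete-time O'Shea-Zames-Falb multipliers. \emph{Automatica}, 150:110872, 2023. arXiv:2112.07456.
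\bibitem{phase} S. Wang, J. Carrasco, and W. P. Heath. Phase limitations of Zames-Falb multipliers. \emph{IEEE Trans. Automat. Control}, 63(4):947--959, 2018.
\bibitem{WB} J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans. Automat. Control}, 13(5):539--549, 1968.
\bibitem{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6(1):89--108, 1968.
\bibitem{dual} J. Zhang, J. Carrasco, and W. P. Heath. Duality bounds for discrete-time Zames-Falb multipliers. \emph{IEEE Trans. Automat. Control}, 67(7):3521--3528, 2022.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{l:test}}

Every optimal multiplier of $G_0$ has at least two taps, and its contact set is a proper closed subset of $\T$. By the $\ell_1$ compactness in Lemma~\ref{l:sens}, there is an integer $B$ with the following property. Every optimal multiplier of every plant close enough to $G_0$ has two taps in $[-B,B]$, and its contact set misses an arc of length $1/B$. Indeed, otherwise a limit of violating multipliers, as $B\to\infty$ and $G\to G_0$, would contradict the first sentence. This proves (i). It also gives a finite family of open arcs $O$ such that each of these contact sets misses $O\cup\bar O$ for one of them.

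As $\epsilon\to0$, the functions $\Pi=H|a|^2$ for $G\in\mathcal O_n$ tend to $\Pi_0$ in $\|\cdot\|_\infty$, uniformly in $n$. Fix an arc $O$ of the family and put
\[
\psi_i=\IM\{1/\Pi\}\sin(i\omega),\qquad1\le i\le4B .
\]
For $\Pi=\Pi_0$, these even analytic functions are linearly independent on $O$. Here we use that $H_0$ is not real on all of $\T$, since it would otherwise be positive and admit the strict multiplier $1$. So some even continuous function equals $1$ off $O\cup\bar O$ and is orthogonal to all the $\psi_i$.

Fix $4B$ cosine polynomials whose matrix of pairings with these $\psi_i$ is invertible. Approximate the continuous function closely by a cosine polynomial. For $\Pi$ near $\Pi_0$, orthogonality can be restored by adding a small combination of the fixed polynomials. Hence there is $n_1$ such that, for small $\epsilon$, every $G\in\mathcal O_n$ and every arc of the family admit a cosine polynomial $\gamma$ with
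\[
\deg\gamma\le n_1,\qquad\gamma>0\text{ off }O\cup\bar O,\qquad\int_\T\gamma\psi_i\,d\omega=0\quad(1\le i\le4B).
\]
Take $n_0\ge n_1+4B$ large enough that $G_0\in\mathcal C_{n_0}$. Given $G$ and $M$, choose the arc so that $\gamma>0$ on $Z(M)$.

For a cosine polynomial $g$ of degree at most $n$, let $(\dot P,\dot Q)$ be the variation with $\dot\Pi=g$. Let $A_g$ be $\dot P/P-\dot Q/Q$ minus its value at infinity. Then $PQA_g$ is a real polynomial of degree at most $2n$. Moreover, $A_g$ is the unique function that is analytic on $|z|\ge1$, vanishes at infinity, and satisfies
\[
\IM A_g=g\,\IM\{1/\Pi\}\quad\text{on }\T .
\]
The orthogonality conditions say that $A_\gamma=O(z^{-4B-1})$ at infinity.

Put $g_Y=\prod_{\zeta\in Y}(z-\zeta)(z^{-1}-\zeta)$, which equals $\prod_{\zeta\in Y}|z-\zeta|^2$ on $\T$, and let $g=g_Y\gamma$. By uniqueness, $A_g=g_YA_\gamma$. So the polynomial $D=PQA_g=g_Y\,PQA_\gamma$ vanishes on $Y$. On $Z(M)$ the product $MH$ is purely imaginary, and therefore
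\[
\RE\{MD/Q^2\}=\RE\{MHA_g\}=\RE\{MHg/\Pi\}=\frac{g_Y\,\gamma\,\RE M}{|a|^2}.
\]
This is nonnegative on $Z(M)$, and positive there outside $Y\cup\U_d$. \hfill$\square$

\end{document}
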